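\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\comp{A^\star}
\def\nA{\hat A}
\def\PP{\mathbb P}
\def\EE{\mathbb E}
\def\paths{\mathcal P}
\newcommand\sign{\operatorname{sign}}
\newcommand\diag{\operatorname{diag}}
\newcommand\dist{\operatorname{dist}}
\newcommand\ind[1]{\mathbf 1[#1]}

\title{When Does the Katz Measure Work for Signed Networks?\\
The Limiting Accuracy of Measures of Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measures of imbalance, which include the Katz measure, predict the sign of a relationship from a weighted count of signed walks. We compute their limiting accuracy on a weakly balanced network whose edges are sampled at random and corrupted by noise. The result covers average degrees $\log n\le d=o(n)$, any fixed number of groups, and a wide class of weights. For two groups and a fixed flip probability $\epsilon\in(0,1/2)$, the Katz rule with any fixed damping is no better than a coin toss until $d$ reaches the order of $\exp\sqrt{2\log(1/(1-2\epsilon))\log n}$, and this order is sharp. A low rank approximation already succeeds at $d=\log n$. Above the threshold, more data can hurt: as $d$ grows, the accuracy swings between $1-o(1)$ and $1/2+o(1)$ an unbounded number of times. With three or more groups the coin-toss phase occurs even without noise. For two groups we also determine how much weight must be moved to long walks to repair the rule.
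\end{abstract}

\section{Introduction}
Many social networks record hostility as well as friendship. According to balance theory, such a network tends to split into groups that are friendly inside and hostile to one another \citep{CH56,Davis67}. This structure makes it possible to guess the sign of a relationship that has not been observed.

\citet{Chiang13} derive a family of predictors from this idea. A \emph{measure of imbalance} (MOI) is a weighted count of unbalanced cycles, and it leads to a rule in which every walk between the two query nodes votes with the product of its signs. Geometric weights give the measure of \citet{Katz53}. The same authors develop a low rank model, for which they prove recovery guarantees. They assess the MOI rules by experiment only. On their synthetic networks the Katz rule matches the low rank model with two groups and no noise, but with five groups its accuracy is only 50\%--70\%.

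We ask what the accuracy of these rules is when such a network is large. One might expect it to increase with the number of observed edges. At least for two groups, one might also expect it to approach one once the degrees are large, since the Katz measure uses walks of every length. Both expectations are wrong.

Here is the simplest case of our result. Suppose there are $n$ nodes in two groups, the observed network $A$ has average degree $d\ge\log n$, and each sign is flipped with probability $\epsilon<1/2$. Put $\theta=1-2\epsilon$, and let $t$ be an integer with $d^{t-1}\ll n\ll d^{t}$. Then the Katz rule with parameter $\beta=b/\|A\|$, $0<b<1$, has accuracy
\begin{equation}\label{eq:intro}
\Phi\left(\frac1{1-b}\sqrt{\frac{(\theta^2d)^t}{n}}\right)+o(1),
\end{equation}
where $\Phi$ is the standard normal distribution function. Paths of length $t$ between the query nodes appear when $d^t$ passes $n$, but their majority becomes reliable only when $(\theta^2d)^t$ does. In between, their noise outweighs the correct vote of all longer walks together.

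Our contributions are the following.
\begin{itemize}
\item We find the limiting accuracy for general weights and any fixed number of groups, including the degrees with $d^t\asymp n$, where the limit is not Gaussian (Theorem~\ref{thm:main}).
\item We show that fixed damping gives a coin toss below an explicit degree $\exp(c\sqrt{\log n})$, unless there are two groups and no noise (Corollary~\ref{cor:coin}). This separates these rules from the low rank model over a superpolylogarithmic range of degrees.
\item For two groups, we show that this threshold is sharp and that the accuracy oscillates above it (Corollary~\ref{cor:windows}). We also find how much weight on long walks restores it (Corollary~\ref{cor:tune}).
\item For groups of equal size, we show that between the degrees $n^{1/t}$, with $t$ fixed, the Katz rule succeeds for up to four groups and can be systematically wrong for five or more (Corollary~\ref{cor:weak}).
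\end{itemize}
Earlier analyses of walk-based scores give sufficient conditions for success, or bound the distance to a mean-field score. We know of none that determines the accuracy in this range, or that exhibits the threshold or the oscillation.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:local} treats the shortest paths between the query nodes, and Section~\ref{sec:global} treats all longer walks. Section~\ref{sec:accuracy} combines the two and draws the consequences. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes.

\section{Signed Networks and Measures of Imbalance}\label{sec:prelim}
We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one. The symbols $O_P$ and $o_P$ denote orders in probability, and $C$ is a constant that may change from line to line.

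\subsection{The Sampling Model}
We use the model of uniform sampling with noise from \citet{Chiang13}, with independent group memberships. Fix $k\ge2$ and positive proportions $\pi_1,\dots,\pi_k$ that sum to one. Each node $x$ independently receives a label $\sigma_x$ with law $\pi$. Let $\comp_{xy}=1$ if $\sigma_x=\sigma_y$, and $\comp_{xy}=-1$ otherwise. Each pair of distinct nodes is observed independently with probability $p=d/n$, and the observed pairs form a graph $G$ with maximum degree $\Delta$. The symmetric matrix $A$ vanishes off the edges of $G$. On each edge it equals $\comp$, with the sign flipped independently with probability $\epsilon\in[0,1/2)$.

Both $d$ and $\theta=1-2\epsilon$ may depend on $n$. We always assume
\begin{equation}\label{eq:range}
\log n\le d=o(n),\qquad \frac{\theta^2d\log d}{\log n}\to\infty .
\end{equation}
The second condition follows from the first when $\epsilon$ is fixed.

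Let $\tilde M$ be the $k\times k$ matrix with entries $\sqrt{\pi_a\pi_{a'}}\,(2\cdot\ind{a=a'}-1)$, and put
\[
\nu=\|\tilde M\|,\qquad M=\tilde M/\nu,\qquad \rho=\theta\nu .
\]
Since $\|\tilde M\|_F=1$, we have $\nu\le1$. Equality holds exactly when $\tilde M$ has rank one, that is, when $k=2$.

We fix two query nodes $i\ne j$ and condition on $\sigma_i=a$, $\sigma_j=a'$. This event has fixed positive probability, so unconditional $O_P$ and $o_P$ bounds remain valid. The pair itself is unobserved whp. For a walk $\gamma$, let $A_\gamma$ be the product of the signs along it. Averaging over the interior labels and the flips shows that a simple path of length $s$ from $i$ to $j$ has mean sign $\rho^s\mu_s$, where
\[
\mu_s=\frac{(M^s)_{aa'}}{\sqrt{\pi_a\pi_{a'}}} .
\]
The $\mu_s$ are uniformly bounded. When $k=2$ they all equal $\comp_{ij}$.

\subsection{The Prediction Rules}
The MOI rule of order $\ell\le\infty$, in the form computed by \citet{Chiang13}, predicts $\sign\sum_{s=2}^{\ell-1}\beta_{s+1}(A^s)_{ij}$. The Katz rule has $\beta_{s+1}=\beta^s$ with $\beta<1/\|A\|$. It is therefore natural to specify weights on the scale of $\|A\|$. We put
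\[
\nA=A/\|A\|,\qquad K=\sum_{s\ge2}w_s\nA^s ,
\]
and predict $\sign K_{ij}$, tossing a fair coin if $K_{ij}=0$. Let $P_+$ be the probability of predicting $+1$, given the labels $a,a'$. The \emph{accuracy} is the unconditional probability of predicting $\comp_{ij}$.

\begin{definition}[Admissible Weights]\label{def:weights}
Deterministic weights $w_s\ge0$, which may depend on $n$, are admissible if they are summable and $w_{s+1}\le Rw_s$ for all $s\ge2$, where $R\ge1$ is a constant. For $k\ge3$ we also require $\sum_{r\ge s}rw_r\le Rs\sum_{r\ge s}w_r$ for all $s\ge2$.
\end{definition}

The Katz rule with \emph{damping} $b$ has $w_s=b^s$. It is admissible for fixed $b\in(0,1)$, and for $k=2$ the damping may tend to one at any rate. Its truncations are also admissible, as are the exponential weights $y^s/s!$ with $y$ fixed. From now on all weights are admissible. They enter our results through
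\[
H_s=\frac1{w_s}\sum_{r\ge s}w_r,\qquad h_s=\frac1{w_s}\sum_{r\ge s}w_r\mu_r ,
\]
where both are set to zero if $w_s=0$. We call $H_s$ the \emph{horizon}. For the Katz rule $H_s=1/(1-b)$. For $k=2$ we have $h_s=\comp_{ij}H_s$.

\subsection{The Relevant Lengths}
The expected number of paths of length $s$ from $i$ to $j$, and the signal-to-noise ratio of their vote, are governed by
\[
\lambda_s=d^s/n,\qquad \alpha_s=\rho^s\sqrt{\lambda_s}.
\]
We let $t=t(n)$ be an integer such that
\begin{equation}\label{eq:t}
\lambda_{t-1}\to0,\qquad \lambda_t\to\lambda\in(0,\infty].
\end{equation}
Every sequence of degrees has a subsequence on which such a $t$ exists. Indeed, let $t_0$ be the integer nearest to $\log n/\log d$, and pass to a subsequence on which $\lambda_{t_0}$ converges in $[0,\infty]$. Take $t=t_0+1$ if the limit is zero, and $t=t_0$ otherwise.

Put $q=t$ if $\lambda=\infty$ and $q=t+1$ if $\lambda<\infty$. Let $\kappa=1/(\theta\sqrt d)$. For large $n$ we have $2\le t\le2\log n/\log d$, and therefore
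\begin{equation}\label{eq:small}
\lambda_q\to\infty,\qquad \lambda_q=O(d),\qquad q\kappa^2\to0,\qquad q/d\to0,\qquad q^6d/n\to0 .
\end{equation}
For the last relation, note that $q$ is bounded when $d\ge\sqrt n$.

\section{Local Structure: The Shortest Paths}\label{sec:local}
Let $\paths_s$ be the set of simple paths of length $s$ from $i$ to $j$ in $G$, and let $S_s=\sum_{\gamma\in\paths_s}A_\gamma$ be their vote. For $s\le q$ we have $\lambda_s(1-o(1))\le\EE|\paths_s|\le\lambda_s$. As $\sum_{s<t}\lambda_s\to0$, whp $\dist(i,j)\ge t$.

Two distinct paths \emph{meet} if they share an interior node. They meet \emph{mildly} if they share exactly one interior node and have the same first edge or the same last edge.

\begin{lemma}[Overlapping Paths]\label{lem:overlap}
For $s,s'\in\{t,q\}$, the expected number of pairs in $\paths_s\times\paths_{s'}$ that meet is $O(\lambda_s\lambda_{s'}/d)$. The expected number of pairs in $\paths_q\times\paths_q$ that meet, but not mildly, is $o(\lambda_q)$.
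\end{lemma}
\begin{proof}
Given distinct paths $\gamma,\gamma'$, cut $\gamma'$ at the nodes of $\gamma$. Call a piece a detour if it is not an edge of $\gamma$. If there are $\chi\ge1$ detours, of total length $e\le s'$, they use $e$ new edges and $e-\chi$ new nodes. Between detours, $\gamma'$ follows a subpath of $\gamma$. So $\gamma'$ is determined by $\gamma$, the new nodes, and the list of starts, ends and lengths of the detours. Each list contributes at most $\lambda_sd^en^{-\chi}$ to the expected number of pairs.

There are at most $(q+1)^{3\chi}$ lists, so those with $\chi\ge2$ contribute $O(\lambda_s\lambda_{s'}q^6/n)$ in total. If $\chi=1$, the paths share an initial and a final segment, of total length $l=s'-e$, and they meet only if $l\ge1$. For each $l$ there are at most $l+1$ lists, which contribute at most $(l+1)\lambda_s\lambda_{s'}d^{-l}$. Pairs with $\chi=l=1$ meet mildly. Both claims now follow from \eqref{eq:small}.
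\end{proof}

We use two standard results on sums with a dependency graph, that is, a graph on the summands in which disjoint sets with no edge between them are independent.
\begin{itemize}
\item A sum of indicators is within $2(b_1+b_2)$, in total variation, of the Poisson law with the same mean. Here $b_1$ sums the product of the means over equal or adjacent ordered pairs, and $b_2$ sums the mean of the product over adjacent ordered pairs \citep{AGG89}.
\item Consider $N$ variables bounded by one, whose dependency graph has degrees less than $D$ and whose sum has variance $v^2$. The standardized sum is within $C(ND^2/v^3)^{1/2}$ of the normal law in Kolmogorov distance \citep{BR89}.
\end{itemize}

When $\lambda<\infty$, let $S$ denote the difference of two independent Poisson variables with means $\lambda(1+\rho^t\mu_t)/2$ and $\lambda(1-\rho^t\mu_t)/2$.

\begin{lemma}[Vote of the Shortest Paths]\label{lem:vote}
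There is a random variable $Z=O_P(1)$ with
\[
S_q/\sqrt{\lambda_q}=Z+\alpha_q\mu_q+o_P(\alpha_q).
\]
If $\lambda<\infty$, the total variation distance between $S_t$ and $S$ tends to zero. If $\alpha_q$ is bounded, then $Z$ is asymptotically standard normal, and when $\lambda<\infty$ it is also asymptotically independent of $S_t$.
\end{lemma}
\begin{proof}
Paths that do not meet have no common edge. By Lemma~\ref{lem:overlap}, $|\paths_q|$ has variance $O(\lambda_q)$, so $|\paths_q|=\lambda_q(1+o_P(1))$. Given $G$, the sign $A_\gamma$ is a function of the interior labels and the flips on $\gamma$. Meeting therefore defines a dependency graph for these signs. Put
\[
Z=\lambda_q^{-1/2}\sum_{\gamma\in\paths_q}(A_\gamma-\rho^q\mu_q).
\]
Lemma~\ref{lem:overlap} gives $\EE Z^2=O(1)$, which proves the first claim.

Suppose $\lambda<\infty$. For the count $|\paths_t|$ we have $b_2=O(1/d)$. Also $b_1\le b_2+\lambda_tp^t$, since occurrences of paths are nonnegatively correlated. So $|\paths_t|$ is asymptotically Poisson with mean $\lambda$. Whp no two of these paths meet, and then their signs are independent given $G$. This proves the second claim.

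Now let $\alpha_q$ be bounded, so that $\rho^q\to0$. If $\lambda=\infty$, then $\lambda_q/d\to0$, so only $o_P(\lambda_q)$ pairs in $\paths_q$ meet. The paths in these pairs contribute conditional variance $o_P(1)$ to $Z$. The remaining signs are independent, and the central limit theorem applies.

If $\lambda<\infty$, discard the paths of $\paths_q$ that meet a path of $\paths_t$, or that meet a path of $\paths_q$ other than mildly. There are $o_P(\lambda_q)$ of them. For a pair that meets mildly, the sign of the common edge cancels in $A_\gamma A_{\gamma'}$. Conditioning on the label of the common interior node shows that the covariance is $O(\rho^{2q-2})=o(1)$. By Lemma~\ref{lem:overlap}, the sum of the discarded signs has conditional variance $o_P(\lambda_q)$, and the sum of the others has conditional variance $\lambda_q(1+o_P(1))$.

Retained paths with the same first edge have no further interior node in common, and likewise for the last edge. The expected number of such families of size $D=\lceil\log d\rceil$ is at most $2d\lambda_t^D/D!\to0$. So whp the dependency graph of the retained signs has degrees less than $2D$. As $\lambda_q\asymp d$, the bound of \citet{BR89} tends to zero. Given $G$, the retained signs are independent of $S_t$, which completes the proof.
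\end{proof}

\section{Going Global: The Longer Walks}\label{sec:global}
We next show that longer walks contribute their mean, up to an error smaller than the noise of the shortest paths. A bound on the spectrum of $A$ is not enough for this. It loses a constant factor at each of $t$ steps, and $C^t$ can exceed every power of $d$. We therefore treat all but a bounded number of these steps combinatorially, and use the spectrum for the rest.

\subsection{The Spectrum}
We need one result on random matrices. Suppose a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, bounded by $2$ and with variances at most $d/n$, where $d\ge\log n$. Then its norm is at most $C\sqrt d$ whp \citep[Section~2]{BBK20}. Given the labels, $A$ has mean $p\theta(\comp-I)$, so whp
\begin{equation}\label{eq:norm}
\|A-p\theta\comp\|\le C\sqrt d .
\end{equation}
By the Chernoff bound, also $\Delta\le Cd$ whp.

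Let $B=\comp/\|\comp\|$, and let $\Pi$ be the spectral projection of $\nA$ for the eigenvalues of modulus greater than $\|\nA-B\|$. By Weyl's inequality, $\operatorname{rank}\Pi\le\operatorname{rank}B\le k$.

\begin{lemma}[Low Rank Part]\label{lem:spec}
We have $\|A\|=\rho d\,(1+O_P(\kappa^2+n^{-1/2}))$, and whp $\|\nA(I-\Pi)\|\le C\kappa$. If $w_q>0$, then
\[
\Big\|\sum_{s>q}w_s(\nA^s\Pi-B^s)\Big\|=o_P(w_qH_q),\qquad
\sum_{s>q}w_s\big(n(B^s)_{ij}-\mu_s\big)=o_P(w_qH_q).
\]
\end{lemma}
\begin{proof}
Let $Q$ be the projection onto the span of the group indicators. In the basis of normalized indicators, $\comp/n$ is the matrix $\tilde M$ formed from the empirical group proportions. These are within $O_P(n^{-1/2})$ of $\pi$. Hence $\Lambda:=p\theta\|\comp\|=\rho d(1+O_P(n^{-1/2}))$, and
\begin{equation}\label{eq:Bs}
\sup_{s\ge1}\ s^{-1}\big|n(B^s)_{ij}-\mu_s\big|=O_P(n^{-1/2}).
\end{equation}

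In the same basis, the entries of $Q(A-p\theta\comp)Q$ have mean and variance $O(p)$, so this matrix has norm at most one whp. Thus $A/\Lambda=B+E_0$, where whp $\|E_0\|\le C\kappa$ and $\|QE_0Q\|\le C\kappa^2$. Write a unit vector as $y+z$, with $Qy=y$ and $Qz=0$. The quadratic form of $B+E_0$ at this vector has modulus at most
\[
(1+C\kappa^2)|y|^2+2C\kappa|y||z|+C\kappa|z|^2\le(1+C'\kappa^2)|y|^2+(\tfrac12+C\kappa)|z|^2 .
\]
On the other hand, $\|B+QE_0Q\|\ge1-C\kappa^2$. So $\|A\|/\Lambda=1+O(\kappa^2)$. It follows that $E=\nA-B$ obeys the same two bounds as $E_0$, and $\|\nA(I-\Pi)\|\le\|E\|\le C\kappa$.

If $k=2$, then $B$ is a rank one projection and $n(B^s)_{ij}=\mu_s$ exactly. Moreover $\Pi$ belongs to the eigenvalue $1$ of $\nA$. So $\|\nA^s\Pi-B^s\|=\|\Pi-B\|\le2\|E\|$ for all $s\ge1$, and we are done.

If $k\ge3$, use $\nA^s-B^s=\sum_{u=0}^{s-1}\nA^uEB^{s-1-u}$. All terms except the first and last contain the factor
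\[
\nA EB=\nA\,QEQ\,B+E(I-Q)EB,
\]
which has norm $O(\kappa^2)$. Hence $\|\nA^s\Pi-B^s\|\le C(\kappa+s\kappa^2)$ for all $s\ge1$. Sum this bound and \eqref{eq:Bs} against the weights, and use the last condition of Definition~\ref{def:weights} together with \eqref{eq:small}.
\end{proof}

\subsection{Removing the Backtracking Steps}
A walk $(x_0,\dots,x_s)$ is \emph{nonbacktracking} if $x_{u-1}\ne x_{u+1}$ for $0<u<s$. Put
\[
m=t-22\ \text{ if } t\ge24,\qquad m=0\ \text{ otherwise},
\]
so that $q-m\le24$. Let $N_{xy}$ be the number of nonbacktracking walks of length $m$ from $x$ to $y$ in $G$. We bound $N$ by first excluding small subgraphs with two cycles, as in \citet{BLM18}.

\begin{lemma}[Counting Nonbacktracking Walks]\label{lem:count}
We have $\|N\|_F^2=O_P(nd^m)$.
\end{lemma}
\begin{proof}
If $m=0$, then $N=I$. Otherwise, for large $n$, we have $d^{m+21}\le n$ and $4m\le d$. Let $r=\lceil m/6\rceil$, so that $d^{3r}\le\sqrt n$. Let $\mathcal T$ be the event that every connected subgraph of $G$ with at most $3r$ edges has at most one cycle. If $\mathcal T$ fails, then $G$ contains a path on some $v<3r$ nodes and two further edges among these nodes. This has probability at most $(3r)^5d^{3r}/n\to0$.

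In a connected graph with at most one cycle, there are at most two nonbacktracking walks with given length and endpoints, one for each direction around the cycle. On $\mathcal T$ the same holds in $G$ for lengths up to $r$, since the union of three such walks has at most $3r$ edges. Now cut a walk of length $m$ into six pieces of prescribed lengths at most $r$. We see that, on $\mathcal T$, a subgraph with at most $2m$ nodes contains at most $2^6(2m)^5\le(4m)^6$ nonbacktracking walks of length $m$ with given endpoints.

The quantity $\|N\|_F^2$ counts ordered pairs of such walks with common endpoints $x,y$. Let $F$ be their union, with $v$ nodes and $e\le2m$ edges, and let $\chi=e-v+1$. If $\chi=0$, the two walks are the same simple path. These pairs contribute at most $nd^m$ in expectation.

If $\chi\ge1$, then $v\le2m$, and every node of $F$ other than $x,y$ has degree at least two. A spanning tree rooted at $x$ therefore has at most $2\chi+1$ leaves besides the root. It can be built by attaching that many paths, each described by a starting node and a length. Adding the $\chi$ other edges and marking $y$, we find at most $(2m)^{6\chi+3}$ isomorphism types of $(F,x,y)$. Each has at most $n^vp^e\le n^{1-\chi}d^{2m}$ expected copies. Hence
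\[
\EE\big[\|N\|_F^2\,\ind{\mathcal T}\big]\le nd^m+(4m)^{12}\sum_{\chi\ge1}(2m)^{6\chi+3}n^{1-\chi}d^{2m}
\le nd^m+2(4m)^{21}d^{2m}\le3nd^m ,
\]
and Markov's inequality finishes the proof.
\end{proof}

The next lemma is deterministic. It rewrites the walks between distant nodes so that they begin with $m$ nonbacktracking steps, and it bounds the corrections both entrywise and in norm.

\begin{lemma}[Nonbacktracking Expansion]\label{lem:expand}
Let $\xi=\Delta/\|A\|^2$. There are constants $c_0,C>0$, depending only on $R$, with the following property. If $m\xi\le c_0$, then there are real numbers $\omega_l(\gamma)$, for $l\ge0$ and nonbacktracking walks $\gamma$ of length $m$, such that $\omega_0(\gamma)=1$ and the matrices
\[
(U_l)_{xy}=\|A\|^{-m}\sum_{\gamma:\,x\to y}\omega_l(\gamma)A_\gamma
\]
satisfy the following.
\begin{enumerate}
\item[(a)] If $\dist(x,y)\ge m$ and $s\ge m$, then $(\nA^s)_{xy}=\sum_{l+r=s-m}(U_l\nA^r)_{xy}$.
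\item[(b)] We have $\|U_0-\nA^m\|\le Cm\xi$. For $l\ge1$, both $\|U_l\|$ and $|\omega_l(\gamma)|$ are at most $Cm\xi(2R)^{-l}$.
\item[(c)] For $\gamma=(x_u)$ and $\gamma'=(x'_u)$,
\[
|\omega_l(\gamma)-\omega_l(\gamma')|\le C(2R)^{-l}\Big(m\xi^2+\|A\|^{-2}\sum_{u\le m}|\deg x_u-\deg x'_u|\Big).
\]
\end{enumerate}
The construction commutes with permutations of the nodes.
\end{lemma}
\begin{proof}
For $m=0$, take $\omega_l=0$ for $l\ge1$. Now let $m\ge2$. For complex $z$ with $|z|\le2R$, put $\beta=z/\|A\|$ and $\zeta=|\beta|^2\Delta\le4R^2\xi$. Since $\Delta\ge\|A\|$, a small $c_0$ ensures that $\|A\|\ge4$ and $\zeta\le1/4$.

We use the usual recursion for the resolvent of a tree, applied to the tree of nonbacktracking walks of length less than $m$. For each directed edge $(x,y)$ put $g^m_{xy}=g^{m-1}_{xy}=1$, and define
\[
g^u_{xy}=\Big(1-\beta^2\!\!\sum_{v\sim y,\,v\ne x}\!\!g^{u+1}_{yv}\Big)^{-1}\quad(1\le u\le m-2),\qquad
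g^0_x=\Big(1-\beta^2\sum_{v\sim x}g^1_{xv}\Big)^{-1}.
\]
By downward induction these are rational functions of $z$ with no pole in the closed disc, and they satisfy $|g|\le2$ and $|g-1|\le4\zeta$. Substituting back gives
\begin{equation}\label{eq:g}
g^u_{xy}=1+\beta^2(\deg y-1)+O(\zeta^2)\quad(1\le u\le m-2),\qquad g^0_x=1+\beta^2\deg x+O(\zeta^2).
\end{equation}
For a nonbacktracking walk $\gamma=(x_0,\dots,x_s)$ with $s\le m$, let $\omega(\gamma;z)=g^0_{x_0}\prod_{u=1}^sg^u_{x_{u-1}x_u}$. When $s=m$, let $\omega_l(\gamma)$ be its Taylor coefficients at $z=0$. We have $\omega(\gamma;0)=1$ and $|\omega(\gamma;z)-1|\le Cm\xi$. Cauchy's estimate on $|z|=2R$ gives the bound on $\omega_l$ in (b). Comparing two such products factor by factor using \eqref{eq:g}, and applying Cauchy's estimate again, gives (c).

To prove (a), let $f(\gamma)=\beta^{|\gamma|}A_\gamma\omega(\gamma;z)$. Let $X_{xy}$ be the sum of $f$ over the nonbacktracking walks from $x$ to $y$ of length less than $m$, and let $V=\sum_lz^lU_l$. We claim that
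\begin{equation}\label{eq:XV}
X(I-z\nA)=I-z^mV .
\end{equation}
Multiplication by $z\nA=\beta A$ either extends a walk without backtracking or undoes its last step. Collect the terms on the left according to the resulting nonbacktracking walk $\gamma$. If $\gamma$ has length $1\le u\le m-2$ and last step $(x,y)$, they add up to
\[
f(\gamma)\Big(1-\frac1{g^u_{xy}}-\beta^2\sum_{v\sim y,\,v\ne x}g^{u+1}_{yv}\Big)=0 .
\]
For length zero they give $g^0_x(1-\beta^2\sum_vg^1_{xv})=1$. For length $m-1$ they give $f(\gamma)(1-1/g^{m-1}_{xy})=0$, and for length $m$ they give $-f(\gamma)$. This proves \eqref{eq:XV}. For $|z|<1$ it follows that $(I-z\nA)^{-1}=X+z^mV(I-z\nA)^{-1}$. Since $X_{xy}=0$ when $\dist(x,y)\ge m$, comparing coefficients gives (a).

For the norm bounds, write $V$ as a sum over all walks of length $m$ by inserting the factor $\prod_{u=1}^{m-1}(1-\ind{x_{u-1}=x_{u+1}})$, and expand this product. Each term divides the $m$ steps into consecutive blocks. Within a block the walk moves back and forth along one edge, and there is no further constraint between blocks. Up to sign, the term is therefore $\diag(g^0)$ times a product of matrices, one for each block.

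A block of length $r\ge2$ has absolute row and column sums, and hence norm, at most $\Delta(2/\|A\|)^r$. These bounds sum over $r$ to at most $8\xi$. A block of length one is the matrix $(\nA_{xy}g^u_{xy})$, which equals $\nA$ if $u\ge m-1$. For smaller $u$, define $\bar g_y$ like $g^u_{xy}$, but without excluding $v=x$. Then $|\bar g_y-1|\le4\zeta$ and $|g^u_{xy}-\bar g_y|\le8|\beta|^2$. So the block is within $8\zeta$ of $\nA\diag(\bar g)$ in norm, and within $12\zeta$ of $\nA$.

Write each block of length one as $\nA$ plus an error. A term is then determined by the positions of its errors and by the starts and lengths of its long blocks. The term with neither is $\diag(g^0)\nA^m$. As $\|\nA\|=1$,
\[
\|V-\nA^m\|\le(1+4\zeta)(1+12\zeta+8\xi)^m-1\le Cm\xi .
\]
Cauchy's estimate now gives the norm bounds in (b).
\end{proof}

\subsection{The Score of a Query Pair}
We pass from norms to entries by symmetry. Let $Y$ be a matrix-valued function of $(A,\sigma)$ that commutes with permutations of the nodes. At most $n^2/L^2$ of its entries exceed $L\|Y\|_F/n$ in modulus. Before conditioning on the labels, all ordered pairs of distinct nodes are equally likely to be among them. Thus
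\begin{equation}\label{eq:entry}
Y_{ij}=O_P(\|Y\|_F/n).
\end{equation}

\begin{theorem}[Reduction to the Shortest Paths]\label{thm:reduce}
Suppose $w_q>0$, and let $\tau=w_q\sqrt{\lambda_q}/(w_t\|A\|^{q-t})$. With $Z$ as in Lemma~\ref{lem:vote},
\[
\frac{\|A\|^t}{w_t}K_{ij}=\ind{\lambda<\infty}\,(1+o_P(1))\,S_t+\tau\Big(Z+\alpha_qh_q+o_P(1+\alpha_qH_q)\Big).
\]
\end{theorem}
\begin{proof}
Whp $\xi\le C\kappa^2$, so Lemma~\ref{lem:expand} applies. Whp also $\dist(i,j)\ge t$, and then $(U_l\nA^r)_{ij}=0$ for $r<t-m$. By Lemma~\ref{lem:expand}(a),
\begin{equation}\label{eq:K}
K_{ij}=\sum_{l\ge0}\ \sum_{r\ge t-m}w_{m+l+r}(U_l\nA^r)_{ij} .
\end{equation}

Consider first the terms with $r\ge q-m$, and write their sum as the $(i,j)$ entry of $T=w_qU_0\nA^{q-m}+F$. A walk that repeats a node can be shortened by at least two steps. So every walk of length $q$ from $i$ to $j$ is a simple path, and $(U_0\nA^{q-m})_{ij}=\|A\|^{-q}S_q$. We split $F$ using $\Pi$.

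By Lemma~\ref{lem:expand}(b), $\|U_0\|_F\le\|A\|^{-m}\|N\|_F$, and for $l\ge1$ the same bound holds for $\|U_l\|_F$ with an extra factor $Cq\kappa^2(2R)^{-l}$. We also have $w_{m+l+r}\le R^{m+l+r-q}w_q$ and $\|\nA^r(I-\Pi)\|\le(C\kappa)^r$. Summing over $(l,r)\ne(0,q-m)$ gives
\[
\|F(I-\Pi)\|_F\le C(\kappa+q\kappa^2)\,w_q\,(C\kappa)^{q-m}\|A\|^{-m}\|N\|_F .
\]
Here $\kappa\le C\sqrt d/\|A\|$ and $q-m\le24$. Lemma~\ref{lem:count} and \eqref{eq:entry} therefore yield
\[
(F(I-\Pi))_{ij}=o_P\big(w_q\|A\|^{-q}\sqrt{\lambda_q}\big).
\]

For the other part, the norm bounds in Lemma~\ref{lem:expand}(b) give
\[
\Big\|F\Pi-\sum_{s>q}w_s\nA^s\Pi\Big\|\le Cq\kappa^2w_qH_q .
\]
By Lemma~\ref{lem:spec}, the matrix $F\Pi-\sum_{s>q}w_sB^s$ has norm $o_P(w_qH_q)$. Its rank is at most $2k$, so its Frobenius norm is also $o_P(w_qH_q)$. By \eqref{eq:entry} and Lemma~\ref{lem:spec},
\[
n(F\Pi)_{ij}=w_q(h_q-\mu_q)+o_P(w_qH_q).
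\]
Lemma~\ref{lem:spec} also gives $\|A\|^q/n=(1+o_P(1))\alpha_q\sqrt{\lambda_q}$. Adding the three parts and using Lemma~\ref{lem:vote}, we obtain
\[
\frac{\|A\|^qT_{ij}}{w_q\sqrt{\lambda_q}}=Z+\alpha_qh_q+o_P(1+\alpha_qH_q).
\]
This proves the theorem when $\lambda=\infty$.

When $\lambda<\infty$, the terms of \eqref{eq:K} with $r=t-m$ remain. Multiplied by $\|A\|^t/w_t$, they sum to
\[
\sum_{\gamma\in\paths_t}(1+\eta(\gamma))A_\gamma,\qquad \eta(\gamma)=\sum_{l\ge1}\frac{w_{t+l}}{w_t}\,\omega_l(\gamma),
\]
where $\omega_l$ is evaluated on the first $m$ steps of $\gamma$. Lemma~\ref{lem:expand}(b) gives $|\eta(\gamma)|\le Cq\kappa^2\to0$. Given that a particular path is present, each of its nodes satisfies $\EE|\deg x-d|\le C\sqrt d$. So the sum of $|\deg x-d|$ over all nodes of all paths in $\paths_t$ is $O_P(q\sqrt d)$. By Lemma~\ref{lem:expand}(c) and the bound $w_{t+l}\le R^{l-1}w_q$, the values of $\eta$ on $\paths_t$ differ by at most
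\[
\frac{w_q}{w_t}\,O_P\big(q\kappa^4+q\kappa^2/\sqrt d\big)=\frac{w_q}{w_t}\,o_P(\kappa)=o_P(\tau).
\]
Since $|\paths_t|=O_P(1)$, the remaining terms equal $(1+o_P(1))S_t+o_P(\tau)$.
\end{proof}

\section{The Accuracy of Sign Prediction}\label{sec:accuracy}
Lemma~\ref{lem:vote} and Theorem~\ref{thm:reduce} together give our main result.

\begin{theorem}[Limiting Accuracy of Measures of Imbalance]\label{thm:main}
Assume \eqref{eq:range} and \eqref{eq:t}, and let the weights be admissible. If $k\ge3$, assume also that $\alpha_qH_q$ is bounded or that $|h_q|\ge\delta H_q$ for a fixed $\delta>0$.
\begin{enumerate}
\item[(i)] If $\lambda=\infty$, then $P_+=\Phi(\alpha_th_t)+o(1)$.
\item[(ii)] If $\lambda<\infty$ and $w_t>0$, let $\psi=\lambda\rho^t(h_t-\mu_t)$, and suppose that $\psi$ stays bounded away from the nonzero integers. Then, with $S$ the difference of Poisson variables from Section~\ref{sec:local},
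\[
P_+=\PP(S\ne0,\ S+\psi>0)+\PP(S=0)\,\Phi(\alpha_{t+1}h_{t+1})+o(1).
\]
\end{enumerate}
If $w_t=0$, then $P_+\to1/2$.
\end{theorem}
\begin{proof}
If $w_t=0$, then $K_{ij}=0$ whp. If $\lambda<\infty$ and $w_t>w_{t+1}=0$, then whp $K_{ij}$ is a positive multiple of $S_t$, and (ii) follows from Lemma~\ref{lem:vote}. So assume $w_q>0$. Passing to a subsequence, we may suppose that $\alpha_qH_q$ is bounded or tends to infinity. Let $Y$ be the expression that multiplies $\tau$ in Theorem~\ref{thm:reduce}.

In the bounded case $\alpha_q$ is bounded, because $H_q\ge1$. Then $Y=Z+\alpha_qh_q+o_P(1)$ with $Z$ asymptotically normal. In the unbounded case we have $|h_q|\ge\delta H_q$, which is automatic for $k=2$. Then $Y=(1+o_P(1))\alpha_qh_q$ and $|\alpha_qh_q|\to\infty$. In both cases $\PP(Y>0)=\Phi(\alpha_qh_q)+o(1)$ and $\PP(Y=0)\to0$. This proves (i).

If $\lambda<\infty$, then $\tau=O_P(\kappa)$ and
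\[
\tau\alpha_qh_q=\frac{\rho d}{\|A\|}\,\lambda_t\rho^t\,\frac{w_qh_q}{w_t}=(1+o_P(1))\psi .
\]
Thus $\tau Y=(1+o_P(1))\psi+o_P(1)$. Recall that $S_t$ is an integer and is $O_P(1)$. Up to an event of vanishing probability, $K_{ij}$ therefore has the sign of $S_t+\psi$ when $S_t\ne0$, and the sign of $Y$ when $S_t=0$. In both cases above, the sign of $Y$ is asymptotically independent of $S_t$. This proves (ii).
\end{proof}

For $k=2$, part (i) says that the accuracy is $\Phi(\alpha_tH_t)+o(1)$, which includes \eqref{eq:intro}. In the corollaries below, $\epsilon$ is fixed. We pass to subsequences satisfying \eqref{eq:t} where necessary.

\subsection{Sparse Networks: A Coin Toss}
Suppose that $\rho<1$, which means that $\epsilon>0$ or $k\ge3$. Define
\[
d_*=\exp\sqrt{2\log(1/\rho)\log n}.
\]

\begin{corollary}[Coin-Toss Phase]\label{cor:coin}
Suppose $\sup_sH_s$ is bounded, as it is for the Katz rule with fixed damping. If $\log n\le d=o(d_*)$, then $P_+\to1/2$ for all labels $a,a'$. In particular the accuracy tends to $1/2$.
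\end{corollary}
\begin{proof}
By \eqref{eq:small}, $q\ge\log n/\log d$ and $\lambda_q\le Cd$. With $y=\log d$ and $y_*=\log d_*$,
\[
\alpha_q^2\le C\exp(y-y_*^2/y)\le C\exp(2y-2y_*)=C(d/d_*)^2\to0 .
\]
This settles case (i) of Theorem~\ref{thm:main}. In case (ii), $t\to\infty$, so $\rho^t\to0$. Then $\psi\to0$ and $S$ is asymptotically symmetric.
\end{proof}

The data are not at fault. Let $A_k$ be a best rank $k$ approximation of $A$. Up to scale, this is the first iterate of the singular value projection method used by \citet{Chiang13}. A standard argument applies to it \citep[see][]{KMO10}. By \eqref{eq:norm}, whp $\|A_k-p\theta\comp\|\le2\|A-p\theta\comp\|\le C\sqrt d$, and this difference has rank at most $2k$. Each wrong sign adds at least $(p\theta)^2$ to its squared Frobenius norm. So $\sign A_k$ errs on a fraction $O(\kappa^2)=o(1)$ of the pairs, throughout the range \eqref{eq:range}.

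\subsection{Denser Networks: More Edges Can Hurt}

\begin{corollary}[Sharp Threshold and Oscillation]\label{cor:windows}
Let $k=2$ and $\epsilon>0$, and consider the Katz rule with fixed damping $b$.
\begin{enumerate}
\item[(a)] For every sequence $y_n\to\infty$ there are degrees $d\le y_nd_*$ at which the accuracy tends to one.
\item[(b)] Let $s\to\infty$ be an integer with $s=o(\sqrt{\log n})$, and let $d=xn^{1/s}$ with $x>0$ fixed. The accuracy has the following limit, where $I_0$ is the modified Bessel function.
\end{enumerate}
\[
\begin{array}{c|c|c|c|c}
x<1& x=1&1<x<\theta^{-2}&x=\theta^{-2}&x>\theta^{-2}\\ \hline
\rule{0pt}{3ex}1&\frac12\big(1+e^{-1}I_0(1)\big)\approx0.73&\frac12&\Phi\big(\frac1{1-b}\big)&1
\end{array}
\]
\end{corollary}
\begin{proof}
(a) We may assume $y_n\le\log n$. Let $s$ be the largest integer with $n^{1/s}\ge\sqrt{y_n}\,d_*$. Then $s\asymp\sqrt{\log n}$, so $n^{1/s}/n^{1/(s+1)}$ is bounded and $n^{1/s}=O(\sqrt{y_n}\,d_*)$. Take $d=(ny_n^{-1/4})^{1/s}=(1-o(1))n^{1/s}$. Then $\lambda_s=y_n^{-1/4}\to0$, so $t=s+1$ and $\lambda=\infty$. Since $s\le\log n/\log d_*$, we have $\theta^{2s}\ge1/d_*$. Hence $\alpha_t^2\ge\theta^2y_n^{-1/4}d/d_*\to\infty$.

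(b) Here $\lambda_s=x^s$ and $(\log d)/s\to\infty$. If $x<1$, then $t=s+1$, $\lambda=\infty$ and $\alpha_t^2=\theta^2d(x\theta^2)^s\to\infty$. If $x>1$, then $t=s$, $\lambda=\infty$ and $\alpha_t^2=(x\theta^2)^s$. Theorem~\ref{thm:main}(i) covers these cases. If $x=1$, then $t=s$, $\lambda=1$, $\psi\to0$ and $\alpha_{t+1}\to\infty$. Both Poisson means tend to $1/2$, so $\PP(S=0)\to e^{-1}I_0(1)$. By Theorem~\ref{thm:main}(ii) the accuracy is $(1+\PP(S=0))/2+o(1)$.
\end{proof}

For example, with 1\% noise, raising the degree from $0.99\,n^{1/s}$ to $1.01\,n^{1/s}$ lowers the limiting accuracy from $1$ to $1/2$. Since (b) holds for every such sequence $s$, the number of these drops is unbounded. Shallower drops persist at polynomial degrees. For fixed $t\ge2$, the accuracy tends to one when $n^{1/t}\ll d\ll n^{1/(t-1)}$. At $d=(\lambda n)^{1/t}$, the limit in Theorem~\ref{thm:main}(ii) is less than one, because $S$ takes every integer value with positive probability.

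\subsection{Choosing the Weights}
The remedy is a long horizon, and Theorem~\ref{thm:main} says how long it must be.

\begin{corollary}[Required Horizon]\label{cor:tune}
Let $k=2$, $\epsilon>0$ and $\log d=o(\sqrt{\log n})$. Put $L=\log n/\log d$, and fix $x>0$.
\begin{enumerate}
\item[(a)] The accuracy of the Katz rule with $1-b=\theta^{xL}$ tends to $1/2$ if $x<1$, and to $1$ if $x>1$.
\item[(b)] If $x<1$, every rule of order $\ell\le\theta^{-xL}$ with nonincreasing weights $w_s$ has accuracy tending to $1/2$.
\item[(c)] The accuracy of the rule of order $\ell=\lceil xL\rceil$ with increasing weights $w_s=\theta^{-s}$, $s<\ell$, tends to $1/2$ if $x<2$, and to $1$ if $x>2$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $t=L+O(1)$ and $0\le\log\lambda_q=O(\log d)=o(L)$. So both $\alpha_q$ and $\theta^t$ equal $\theta^{(1+o(1))L}$. In case (ii) of Theorem~\ref{thm:main}, $|\psi|=\lambda\theta^t(H_t-1)$.

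If $H_t,H_{t+1}\le\theta^{-yL}$ for a fixed $y<1$, then $\alpha_qH_q$ and $\psi$ tend to zero, and the accuracy tends to $1/2$. If $H_t,H_{t+1}\ge\theta^{-yL}$ for a fixed $y>1$, then $\alpha_qh_q$ and $\psi$ diverge with the correct sign, and the accuracy tends to one. In (a) the horizons equal $\theta^{-xL}$. In (b) they are at most $\ell$. In (c) they equal $\theta^{-(x-1+o(1))L}$ if $x>1$, and are at most $\theta^{-o(L)}$ otherwise.
\end{proof}

Thus at $d=\log^2n$ the Katz parameter must lie within a relative distance $\exp(-\Theta(\log n/\log\log n))$ of the value at which the series diverges. One choice works for two groups throughout \eqref{eq:range}. If $b=1-n^{-1/2}$, then $\alpha_sH_s=(\theta^2d)^{s/2}\to\infty$ for $s\in\{t,t+1\}$, and $|\psi|\to\infty$ in case (ii). So the accuracy tends to one.

\subsection{Weakly Balanced Networks}
With more groups, the mean vote $h_t$ can itself have the wrong sign.

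\begin{corollary}[Number of Groups]\label{cor:weak}
Let $\pi_a=1/k$ for all $a$. Fix $t\ge2$, let $n^{1/t}\ll d\ll n^{1/(t-1)}$, and consider the Katz rule with fixed damping $b$. If $k\le4$, the accuracy tends to one. If $k\ge5$ and $t$ exceeds a constant depending only on $k$, it tends to $1/k$ for even $t$ and to $1-1/k$ for odd $t$.
\end{corollary}
\begin{proof}
Here $\lambda=\infty$ and $\alpha_t\to\infty$, so whp the prediction is $\sign h_t$ provided that $h_t\ne0$. The case $k=2$ is immediate. The matrix $\tilde M$ has eigenvalue $(2-k)/k$ on the constant vectors and $2/k$ on their orthogonal complement. For $k=3$ this gives
\[
h_t=\frac{3\cdot\ind{a=a'}-1}{1-b}+\frac{(-1/2)^t}{1+b/2},
\]
which has the correct sign. For $k\ge4$, with $x=2/(k-2)$, it gives
\begin{equation}\label{eq:equal}
h_t=\big(k\cdot\ind{a=a'}-1\big)\frac{x^t}{1-bx}+\frac{(-1)^t}{1+b}.
\end{equation}
If $k=4$, then $x=1$ and the sign is again correct. If $k\ge5$, then $x<1$, and the last term dominates once $(k-1)x^t/(1-x)<1/2$. The prediction is then $(-1)^t$ for all labels.
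\end{proof}

Extra data can therefore hurt even without noise, and over a polynomial range of degrees. Take $k=6$ and $b=1/2$. By \eqref{eq:equal}, $h_3$ equals $1/6$ for friends and $-5/6$ for enemies, while $h_2$ equals $7/3$ and $1/3$. So the accuracy tends to $1$ for $n^{1/3}\ll d\ll n^{1/2}$, and to $1/6$ for $n^{1/2}\ll d\ll n$.

The five-group experiment of \citet{Chiang13} has proportions $(1,2,3,4,5)/15$. For $t=2$ and small $b$, the prediction is the sign of $\nu^2\mu_2$, which equals $1$ for friends and $1-2(\pi_a+\pi_{a'})$ for enemies. The only hostile pairs of groups that are recognized are $\{3,5\}$ and $\{4,5\}$, and the limiting accuracy is $(55+70)/225=5/9$. This lies in the reported range of 50\%--70\%, although a limit theorem does not by itself predict the outcome at $n=1500$.

\section{Related Work}\label{sec:related}
The Katz measure is a standard baseline for unsigned link prediction \citep{LK07}. For signed networks, \citet{KLB09} tested matrix functions such as the exponential, and \citet{Chiang13} connected the Katz measure with balance. The prediction rules and the sampling model studied here are taken from the latter paper.

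On the theoretical side, \citet{SCB15} showed that counting common neighbors recovers the clusters of a sufficiently dense block model, and of sparser ones after a cleaning step. Their score uses walks of length two. Closest to our setting, \citet{MT16} recover two groups from noisy signs by a majority vote over specially constructed paths of length about $\log n/\log\log n$. The bias $\theta^s$ of a path of length $s$ is central to their analysis, as it is to ours. \citet{T17} reduce the number of queries. These works give sufficient conditions for algorithms that choose which paths to use. A measure of imbalance counts all walks, and the oscillation comes from the competition between their lengths.

The choice of weights has been studied for personalized PageRank on unsigned block models. \citet{KUK17} derived geometric weights from mean-field landing probabilities. \citet{LCM19} bounded the $\ell_2$ and $\ell_1$ distances to the mean field when the degrees are $\omega(\log n)$. They argued for damping close to one, and they proposed the geometrically increasing weights that we adapt in Corollary~\ref{cor:tune}(c). \citet{G26} likewise treats PageRank as a walk count with suboptimal weights in sparse block models. The idea that long walks deserve more weight is therefore not ours. Theorem~\ref{thm:main} adds, for signed networks, the limiting probability of each prediction. This gives matching conditions for success and failure, which upper bounds on the distance to the mean field cannot give.

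Methods built on nonbacktracking walks achieve nontrivial accuracy even at bounded degree \citep{BLM18,SKLZ15}. Lemma~\ref{lem:count} adapts the way those walks are counted. The tree recursion in Lemma~\ref{lem:expand} is classical \citep{ATA73}, and so is the role of the degrees $n^{1/t}$ for distances in random graphs \citep{B81}.

\section{Conclusions and Future Work}\label{sec:conclusion}
We determined the limiting accuracy of measures of imbalance on randomly sampled, weakly balanced networks. The noise in the score comes from the shortest paths between the query nodes, while the signal accumulates over the horizon of the weights. With a bounded horizon and $\rho<1$, the rule is a coin toss at degrees $o(d_*)$, and for two groups the accuracy of the Katz rule oscillates beyond $d_*$. Using cycles of all lengths is therefore not enough to match a low rank method. The weights must also keep the shortest cycles from deciding the outcome.

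Several questions remain. Theorem~\ref{thm:main} leaves out two degenerate cases: $\psi$ approaching a nonzero integer, and, for $k\ge3$, cancellation in $h_q$ while $\alpha_qH_q$ diverges. It also requires $d\ge\log n$, since the spectrum of a sparser network is affected by nodes of unusually high degree. Our results are asymptotic, and we have not measured how large $n$ must be for the oscillation to be visible. Finally, it would be useful to know whether the oscillation survives power-law sampling, where distances vary more from one pair of nodes to another.

\end{document}
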